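# Optimal approximation for *k*-level facility location with linear and submodular penalties in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-level facility location problem with penalties in metrics of bounded doubling dimension, such as the Euclidean plane. The number $k$ of levels is part of the input. For linear penalties, and hence also without penalties, we give a deterministic $(1+\varepsilon)$-approximation algorithm. Its running time is polynomial for fixed $\varepsilon$ and dimension, and the exponent is an absolute constant. To our knowledge, no approximation scheme was known even for two levels in the plane. For monotone submodular penalties given by a value oracle, we obtain the ratio $\sqrt3+\varepsilon$ in the same metrics. We also prove that this second algorithm is optimal up to $\varepsilon$: in any fixed Euclidean or doubling dimension, improving its worst-case ratio further requires exponentially many oracle queries. The optimal ratio lies between $4/3$ and $\sqrt3$; we do not determine its numerical value.

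**Keywords** $k$-level facility location problem · Submodular penalties · Approximation scheme · Doubling metric · Value oracle

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

The approximability of the metric uncapacitated facility location problem (UFLP) is now known. Shmoys et al. (1997) gave the first constant ratio, and Guha and Khuller (1999) proved a lower bound of $1.463$. This bound was recently matched (OpenAI 2026; Hajiaghayi et al. 2026). Much better ratios are possible in geometric metrics. Arora et al. (1998) gave an approximation scheme in the Euclidean plane, Cohen-Addad et al. (2019) in planar graphs, and Cohen-Addad et al. (2021) in metrics of bounded doubling dimension.

In the $k$-level problem ($k$-LFLP), each client is routed through one open facility on each of $k$ levels. Aardal et al. (1999) obtained the ratio 3 by LP rounding, and Ageev et al. (2004) obtained 3.27 combinatorially. Zhang (2006) obtained 1.77 for $k=2$. Byrka and Rybicki (2012) gave ratios for fixed $k$ that tend to 3 as $k$ grows, and Byrka et al. (2013) extended them to linear penalties. Krishnaswamy and Sviridenko (2012) proved lower bounds of 1.539 for $k=2$ and 1.61 for general $k$.

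Hayrapetyan et al. (2005) considered penalties given by a submodular function of the set of rejected clients. For one level, Li et al. (2015b) achieved the ratio 2. For the $k$-level problem with submodular penalties ($k$-FLPSP), Li et al. (2012) proved the ratio 6, and Li et al. (2015a) proved 3.314. Zhang et al. (2023), whose paper is our starting point, report the ratio 2.9444 for constant $k$. They ask how to account for the opening cost of a facility shared by many paths, and they point to the gap between the upper and lower bounds. All these multilevel results concern general metrics. We know of no better guarantee in the Euclidean plane.

In this paper we close the gap, up to $\varepsilon$, in metrics of bounded doubling dimension. The results hold for an arbitrary number of levels.

- With linear penalties or without penalties, there is a deterministic approximation scheme (Theorem 1).
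- With monotone submodular penalties, there is a deterministic algorithm with ratio $\rho+\varepsilon$. Here $\rho\le\sqrt3$ is a constant of the class of instances, defined in Section 2 (Theorem 2).
- In every fixed Euclidean or doubling dimension, a ratio below $\rho$ requires exponentially many value queries, and $\rho\ge4/3$ (Theorem 3). In particular, submodular penalties rule out an approximation scheme even for one level on the line.

The usual geometric schemes move connections to portals. With many levels, the resulting errors can accumulate along a path, and each portal needs information about each level. We proceed differently. First we lower the penalties until their sum is within a constant factor of the optimum. Next we discard a few clients so that the others form a hierarchy of well-separated groups. A small group in which some client is served contains a short path through *all* levels. Any route of a larger group can therefore be finished there, whichever level it has reached. As a result, a group needs to know only how many outside clients it receives. Inside a group we round the positions of clients but never those of facilities, so the error does not depend on $k$.

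Several ingredients come from earlier work. The first step combines the path reduction of Ageev (2002) and Ageev et al. (2004) with the radii of Mettu and Plaxton (2003). The separation of scales uses shifting (Hochbaum and Maass 1985), as Cohen-Addad et al. (2019) do for one level. The recursion inside a group is that of Dreyfus and Wagner (1971) and Erickson et al. (1987). For submodular penalties we use approximate separation (Carr and Vempala 2002), the clustering of Shmoys et al. (1997), and a random rejection threshold as in Li et al. (2015b). Our lower bound uses truncated functions of the kind in Goel et al. (2009) and Svitkina and Fleischer (2011). The idea of turning a gap instance into a query lower bound follows Vondrák (2013) and Ene et al. (2013).

## 2 Problem statement and notation

A *network* consists of a set $D$ of $n$ clients, disjoint nonempty facility sets $F^1,\dots,F^k$ with union $F$, opening costs $f_i\ge0$, and a metric $d$ on $D\cup F$. Different points may have distance zero. We write $B(x,r)$ for a closed ball, $x^+=\max\{x,0\}$, and $f(S)=\sum_{i\in S}f_i$, and we use the same notation for sums of other vectors.

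The network has *doubling dimension at most* $\delta$, where $\delta\ge1$, if every ball can be covered by at most $2^\delta$ balls of half its radius. A ball of radius $r'$ can then be covered by at most $(2r'/r)^\delta$ balls of radius $r\le r'$. Subsets of Euclidean space $\mathbb R^q$ have doubling dimension $O(q)$.

A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_l\in F^l$. Put
$$a(p)=i_1,\qquad \operatorname{len}(p)=\sum_{l<k}d(i_l,i_{l+1}),\qquad c(x,p)=d(x,a(p))+\operatorname{len}(p).$$
For $S\subseteq F$ let $\ell_S(x)=\min_{p\subseteq S}c(x,p)$, which is $\infty$ if $S$ contains no path. We often use two facts: $\ell_S(x)\le d(x,y)+\ell_S(y)$, and $p\subseteq B(x,c(x,p))$.

Suppose that $S$ contains a path. For each facility of $S$ below level $k$, fix a successor on a shortest continuation in $S$. Following successors from a best first facility gives each client a shortest path, called its *canonical path*. Two canonical paths that meet coincide from then on.

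A *solution* $(S,R)$ opens $S\subseteq F$ and rejects $R\subseteq D$. Its service cost is
$$c(S,R)=f(S)+\sum_{j\notin R}\ell_S(j).$$
The $k$-FLPSP asks to minimize $c(S,R)+h(R)$, where $h$ is monotone and submodular, $h(\emptyset)=0$, and $h$ is given by a value oracle. For linear penalties $\pi_j\in[0,\infty]$, the objective is
$$\operatorname{cost}_\pi(S)=f(S)+\sum_{j\in D}\min\{\pi_j,\ell_S(j)\}.$$
Infinite penalties give the $k$-LFLP. The optimal values are denoted by $OPT$ and $OPT_\pi$.

Data are rational. In the submodular problem we assume that they have been scaled to integers, and the input size includes $\log(1+h(D))$. Irrational Euclidean distances can be scaled and rounded up. This preserves the triangle inequality, changes costs by a factor of at most $1+\varepsilon$, and changes the dimension by at most a constant factor. Throughout, $1/\varepsilon$ is an integer and $\varepsilon\le1/2$.

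We use the following relaxation. A *fractional solution* is a probability distribution $\mu$ on solutions of finite service cost. Let $z_j=\Pr_\mu[j\in R]$, and number the clients so that $z_1\le\dots\le z_n$. Put
$$H_t=h(\{t+1,\dots,n\})\quad(0\le t\le n),\qquad \lambda_j=H_{j-1}-H_j\ge0 .$$
The *value* of $\mu$ is
$$\operatorname{val}(\mu)=\mathbb E_\mu\, c(S,R)+\sum_j\lambda_jz_j=\mathbb E_\mu\, c(S,R)+\int_0^1h(\{j:z_j>x\})\,dx. \tag{1}$$
The last term is the Lovász extension of $h$ at $z$. Submodularity gives
$$\lambda(A)\le\sum_{j\in A}\big[h(A\cap\{j,\dots,n\})-h(A\cap\{j+1,\dots,n\})\big]=h(A)\qquad(A\subseteq D). \tag{2}$$

Let $\operatorname{opt}_t$ be the least service cost of serving exactly the clients $1,\dots,t$. For a class $\mathcal K$ of networks, define $\rho(\mathcal K)$ as the least $\rho$ such that
$$\min_{0\le t\le n}(\operatorname{opt}_t+H_t)\le\rho\cdot\operatorname{val}(\mu) \tag{3}$$
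for every network in $\mathcal K$, every $h$, every $\mu$, and every numbering with $z_1\le\dots\le z_n$.

## 3 Approximation algorithms

We begin with linear penalties. The first algorithm lowers the penalties, and it works in every metric.

**Algorithm 1**

**Step 1.** For each $i\in F^1$ and $w\in\{1,\dots,n\}$, use a shortest path computation to find a path $p$ with $a(p)=i$ that minimizes $f(p)+w\operatorname{len}(p)$. Let $\mathcal P$ be the set of these paths.

**Step 2.** The *offer* of client $j$ to $p\in\mathcal P$ at radius $r$ is $b_j(p,r)=(\min\{\pi_j,r\}-c(j,p))^+$. Let $r(p)$ be the least $r\ge\operatorname{len}(p)$ with $\sum_jb_j(p,r)\ge f(p)$, or $\infty$ if there is none.

**Step 3.** For each client $j$, output $\pi'_j=\min\{\pi_j,5r_j\}$, where
$$r_j=\min_{p\in\mathcal P}\max\{r(p),c(j,p)\}.$$

**Lemma 1** $\pi'(D)\le15\,OPT_\pi$.

*Proof* Every $p\in\mathcal P$ satisfies $\sum_jb_j(p,r(p))\le f(p)$. Indeed, all offers vanish if $r(p)=\operatorname{len}(p)$. Otherwise the inequality follows by letting $r$ increase to $r(p)$. Moreover,
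$$\min\{\pi_j,r_j\}\le\min\{\pi_j,\max\{r(p),c(j,p)\}\}\le c(j,p)+b_j(p,r(p)).$$
Hence, for every $A\subseteq D$ and $p\in\mathcal P$,
$$\sum_{j\in A}\min\{\pi_j,r_j\}\le f(p)+\sum_{j\in A}c(j,p). \tag{4}$$
In fact (4) holds for every path $p$. To see this, replace $p$ by the path in $\mathcal P$ chosen for $a(p)$ and $w=|A|$. The right side does not increase.

Let $O$ be optimal. Partition its served clients according to the last facility of their canonical paths. Different parts use disjoint facilities. In a part $A$, let $p$ be the canonical path of a client with the smallest value of $\ell_O$. Going through the common last facility gives
$$c(j,p)\le\ell_O(j)+2\operatorname{len}(p)\le3\ell_O(j)\qquad(j\in A).$$
Sum (4) over the parts, and bound the term of each rejected client by $\pi_j$. This gives $\sum_j\min\{\pi_j,r_j\}\le3\,OPT_\pi$, and the lemma follows. □

**Lemma 2** *Given $S\subseteq F$, one can find in polynomial time a set $S'$ with $\operatorname{cost}_\pi(S')\le\operatorname{cost}_{\pi'}(S)$.*

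*Proof* Scan the paths of $\mathcal P$ with finite radius in nondecreasing order of $r(p)$. Call $p$ an *anchor* if $d(a(p),a(p'))>2r(p)$ for all earlier anchors $p'$. The starting points of two anchors are then at distance more than twice the larger radius. Every client $j$ with $r_j<\infty$ has an anchor $p_j$ with
$$r(p_j)\le r_j,\qquad d(j,a(p_j))\le3r_j .$$

Say that $j$ *contributes* to an anchor $p$ if $b_j(p,r(p))>0$. Then $c(j,p)<r(p)$, so $r_j$ is finite and $j$ contributes to no other anchor. We also have $r(p)\le3r_j$. This is clear if $p=p_j$. Otherwise it follows from
$$2r(p)<d(a(p),a(p_j))<r(p)+3r_j.$$
Consequently $\pi'_j\ge\min\{\pi_j,r(p)\}$.

Obtain $S'$ by adding to $S$ every anchor $p$ with $\ell_S(a(p))>2r(p)$. A contributor $j$ to such an anchor has $\ell_S(j)>r(p)$. Under $\pi'$, it therefore pays at least $\min\{\pi_j,r(p)\}$ in $S$, and at most $c(j,p)$ in $S'$. These savings cover $f(p)$. Different anchors have disjoint sets of contributors, so $\operatorname{cost}_{\pi'}(S')\le\operatorname{cost}_{\pi'}(S)$.

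Every anchor now satisfies $\ell_{S'}(a(p))\le2r(p)$. Thus $\ell_{S'}(j)\le5r_j$ for all $j$, and $\operatorname{cost}_\pi(S')=\operatorname{cost}_{\pi'}(S')$. □

It now suffices to solve an instance with finite penalties $\pi$ within an additive error $O(\varepsilon)\pi(D)$. Let $m$ be the least positive integer with $(1+\varepsilon)^m>(4m+4)^\delta$, and put $g=(3m+2)/\varepsilon$. Both numbers are $(\delta/\varepsilon)^{O(1)}$.

**Algorithm 2**

**Step 1 (bands).** Discard the clients with $\pi_j=0$. Choose a residue $s$ modulo $1/\varepsilon$ for which the clients with $\lfloor\log_g\pi_j\rfloor\equiv s$ have the least total penalty, and discard them. For $t\in\mathbb Z$ put
$$\beta_t=g^{s+t/\varepsilon},\qquad\alpha_t=g\beta_{t-1},\qquad\Delta_t=(3m+2)\beta_t .$$
Each remaining client lies in a *band* $\{j:\alpha_t\le\pi_j<\beta_t\}$. Note that
$$\Delta_{t-1}=\varepsilon\alpha_t\le\beta_t/2,\qquad\Delta_t\ge5\beta_t. \tag{5}$$

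**Step 2 (groups).** For each nonempty band $t$, let $Y$ be its set of clients, and repeat the following until $Y$ is empty.

- Choose $x\in Y$ maximizing $\pi(Y\cap B(x,3\beta_t))$, and let $Y_i=Y\cap B(x,3i\beta_t)$.
- Choose $i\in\{1,\dots,m\}$ with $\pi(Y_{i+1})\le(1+\varepsilon)\pi(Y_i)$.
- Make $G=Y_i$ a *group* with center $o_G=x$. Discard $Y_{i+1}\setminus Y_i$, and remove $Y_{i+1}$ from $Y$.

**Step 3 (forest).** Process the nonempty bands in increasing order. For a group $G$, let $X_0(G)=\bigcup_{j\in G}B(j,\pi_j)$. The *children* of $G$ are the current roots from lower bands whose territories meet $X_0(G)$. The *territory* $X(G)$ is the union of $X_0(G)$ and the territories of the children. The group $G$ becomes a root. Let $D(G)$ be the set of clients in $G$ and its descendants.

**Step 4 (tables).** Process the groups from the leaves upward. For each group $G$ and each integer $0\le w\le n-|D(G)|$, compute a set $S_{G,w}\subseteq F$ by the routing procedure below. Define
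$$\operatorname{cost}_G(S)=f(S)+\sum_{j\in D(G)}\min\{\pi_j,\ell_S(j)\},$$
$$\Phi_G(w)=\min_{S\in\{S_{G,0},S_{G,1},\dots\}}\big[\operatorname{cost}_G(S)+w\,\ell_S(o_G)\big],$$
where $0\cdot\infty=0$.

**Step 5.** For each root $G$, take a set attaining $\Phi_G(0)$. Output the union of these sets.

**Routing procedure.** Let $G$ be in band $t$. Partition $G$ into *classes*, so that two clients of one class are at distance at most $\varepsilon\alpha_t$ and their penalties differ by at most $\varepsilon\alpha_t$. For this, use a net of radius $\varepsilon\alpha_t/2$ and penalty intervals of length $\varepsilon\alpha_t$. Since $G\subseteq B(o_G,3m\beta_t)$ and $\beta_t/\alpha_t\le g^{1/\varepsilon}$, there are at most $(\delta/\varepsilon)^{O(\delta/\varepsilon)}$ classes. Choose a representative in each class.

Build an acyclic digraph with the following nodes:

- a *terminal* for each class, located at its representative, whose weight is the size of the class;
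- if $w>0$, an *extra terminal* of weight $w$, located at $o_G$;
- all facilities, a node located at $o_{G'}$ for each child $G'$, and a sink.

Its arcs are:

- from each terminal to $F^1$, and from $F^l$ to $F^{l+1}$, with length given by $d$;
- from each terminal and each facility below level $k$ to each child node, with length given by $d$;
- from $F^k$ and from the child nodes to the sink, with length zero;
- from each class terminal to the sink, with length equal to the penalty of its representative.

A *routing* chooses a directed route to the sink for every terminal. Its cost is the sum of weight times route length over the terminals, plus a charge $\varphi_v(W)$ for each node $v$ traversed by a total weight $W>0$. The charge is $f_v$ for a facility and $\Phi_{G'}(W)-\Phi_{G'}(0)$ for a child $G'$. It is zero at the other nodes. A routing is *confluent* if it uses at most one arc leaving each node.

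Compute a routing by Lemma 4 below. Let $W_{G'}\ge0$ be the weight it sends through child $G'$. The set $S_{G,w}$ consists of the facilities on the routes, together with a set attaining $\Phi_{G'}(W_{G'})$ for each child $G'$.

**Lemma 3** *Steps 1–3 are well defined, and the discarded clients have total penalty at most $2\varepsilon\pi(D)$. Distinct roots have disjoint territories, and so do distinct children of a group. A group $G$ of band $t$ satisfies $X(G)\subseteq B(o_G,\Delta_t)$.*

*Proof* In Step 2, cover $B(x,3(m+1)\beta_t)$ by at most $(4m+4)^\delta$ balls of radius $3\beta_t/2$. Each of them that meets $Y$ lies in a ball of radius $3\beta_t$ centered in $Y$. The choice of $x$ gives $\pi(Y_{m+1})\le(4m+4)^\delta\pi(Y_1)$. By the choice of $m$, a suitable $i$ exists. Each of Steps 1 and 2 discards a penalty of at most $\varepsilon\pi(D)$.

We prove the other statements by induction on the bands. Distinct groups of band $t$ are at distance more than $3\beta_t$, so their sets $X_0$ are at distance more than $\beta_t$. A territory from a lower band has diameter at most $2\Delta_{t-1}\le\beta_t$, so it meets at most one of these sets. Hence each old root gets at most one parent, and the territories of the roots remain disjoint. The children of a group were roots at the same time, so their territories are disjoint. Finally, every point of $X(G)$ is within distance $3m\beta_t+\beta_t+2\Delta_{t-1}\le\Delta_t$ of $o_G$. □

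**Lemma 4** *If there are $N$ terminals, one can find in time $3^N$ times a polynomial a routing that costs no more than any confluent routing.*

*Proof* The charges are subadditive. This is clear for facilities. For a child $G'$, let $S$ and $S'$ attain $\Phi_{G'}(W)$ and $\Phi_{G'}(W')$, where $W,W'>0$. By symmetry assume $\ell_S(o_{G'})\le\ell_{S'}(o_{G'})$. Since $\operatorname{cost}_{G'}(S')\ge\Phi_{G'}(0)$,
$$\Phi_{G'}(W+W')\le\Phi_{G'}(W)+W'\ell_{S'}(o_{G'})\le\Phi_{G'}(W)+\Phi_{G'}(W')-\Phi_{G'}(0).$$

Let $T$ be a nonempty set of terminals, with total weight $W(T)$. For a terminal $v$, put $C(T,v)=0$ if $T=\{v\}$, and $C(T,v)=\infty$ otherwise. For any other node $v$, let $C(T,v)$ be the smaller of
$$\min_{\emptyset\ne T'\subsetneq T}\big[C(T',v)+C(T\setminus T',v)\big]$$
and
$$\min_{\text{arcs }(u,v)}\big[C(T,u)+\varphi_u(W(T))+W(T)\operatorname{length}(u,v)\big].$$
These values can be computed in the stated time. Let $C^*$ be the value for the set of all terminals at the sink.

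Unwinding the recursion gives a routing. By subadditivity, its cost is at most $C^*$. On the other hand, a confluent routing is a tree directed toward the sink. Splitting the terminals at each node according to the incoming arcs of this tree shows that $C^*$ is at most its cost. □

**Lemma 5** *If $G$ is in band $t$ and the routing computed for $(G,w)$ has cost $\Gamma$, then*
$$\Phi_G(w)\le\Gamma+\sum_{G'\text{ child of }G}\Phi_{G'}(0)+\varepsilon\alpha_t|G|.$$

*Proof* Let $S=S_{G,w}$, and let $S_{G'}\subseteq S$ be the set taken for child $G'$. Then $\Gamma+\sum_{G'}\Phi_{G'}(0)$ is the sum of the weighted route lengths, the opening cost of the facilities on the routes, and
$$\sum_{G'}\big[\operatorname{cost}_{G'}(S_{G'})+W_{G'}\,\ell_{S_{G'}}(o_{G'})\big].$$
The opening cost and the terms $\operatorname{cost}_{G'}(S_{G'})$ cover $f(S)$ and the payments of the clients in $D(G)\setminus G$. We show that the other terms cover the terminals.

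Consider a terminal located at $x$. If its route goes directly to the sink, the route length is its penalty. If the route passes through level $k$, its length is at least $\ell_S(x)$. Otherwise the route visits levels $1,\dots,l$, for some $0\le l<k$, and then a child $G'$. Complete it with levels $l+1,\dots,k$ of a shortest path from $o_{G'}$ in $S_{G'}$. By the triangle inequality, $\ell_S(x)$ is at most the route length plus $\ell_{S_{G'}}(o_{G'})$.

Finally, a client of $G$ pays at most $\varepsilon\alpha_t$ more than its representative. This bounds $\operatorname{cost}_G(S)+w\,\ell_S(o_G)$ as required. □

Fix an optimal set $O$, and call $j$ *served* if $\ell_O(j)\le\pi_j$. Let $O_G$ be the union of the canonical paths of the served clients in $D(G)$. The path of a served client $j$ lies in $B(j,\pi_j)$, so $O_G\subseteq X(G)$. Put
$$c^*(G)=f(O_G)+\sum_{j\in D(G)}\min\{\pi_j,\ell_O(j)\}.$$

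**Lemma 6** *Let $G$ be in band $t$, and let $0\le w\le n-|D(G)|$. If $w=0$ or $O_G\neq\emptyset$, then*
$$\Phi_G(w)\le c^*(G)+5\varepsilon\pi(D(G))+2w\Delta_t .$$

*Proof* We use induction on the forest, and construct a confluent routing for $(G,w)$.

A class whose representative is not served goes directly to the sink. Every other class follows the canonical path of its representative. If $w>0$, the extra terminal follows the canonical path $p$ of some served client in $D(G)$. By Lemma 3, $c(o_G,p)\le\Delta_t+\beta_t$.

The sets $O_{G'}$ of the children are disjoint, again by Lemma 3. When a route first reaches a facility in some $O_{G'}$, replace this facility and all later ones by the child node $G'$. This lengthens the route by at most $\Delta_{t-1}$. The resulting routing is confluent. Its facilities lie in $O_G\setminus\bigcup_{G'}O_{G'}$, and it sends a positive weight $W_{G'}$ only to children with $O_{G'}\ne\emptyset$.

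A representative pays at most $\varepsilon\alpha_t$ more in $O$ than any client of its class. Lemmas 4 and 5 therefore give
$$\begin{aligned}\Phi_G(w)\le{}&f(O_G)-\sum_{G'}f(O_{G'})+\sum_{j\in G}\min\{\pi_j,\ell_O(j)\}+2\varepsilon\alpha_t|G|\\&+w(\Delta_t+\beta_t)+(|G|+w)\Delta_{t-1}+\sum_{G'}\Phi_{G'}(W_{G'}).\end{aligned}$$
We have $\sum_{G'}W_{G'}\le|G|+w$, and $|G|+w\le n-|D(G')|$ for each child. So the induction hypothesis applies to every child, and
$$\Phi_G(w)\le c^*(G)+5\varepsilon\pi(D(G)\setminus G)+|G|(2\varepsilon\alpha_t+3\Delta_{t-1})+w(\Delta_t+\beta_t+3\Delta_{t-1}).$$
By (5), the third term equals $5\varepsilon\alpha_t|G|\le5\varepsilon\pi(G)$, and the last term is at most $2w\Delta_t$. □

**Theorem 1** *In networks of doubling dimension at most $\delta$, the $k$-level facility location problem with linear penalties has a deterministic $(1+\varepsilon)$-approximation algorithm. On an input of length $|I|$, its running time is*
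$$2^{(\delta/\varepsilon)^{O(\delta/\varepsilon)}}\,|I|^{O(1)} .$$
*The number $k$ is part of the input, and infinite penalties are allowed.*

*Proof* Run Algorithm 1. Then run Algorithm 2 with the penalties $\pi'$, which are finite by Lemma 1, and let $S$ be its output. The sets $O_G$ of the roots are disjoint. Lemma 3 and Lemma 6 with $w=0$ give
$$\operatorname{cost}_{\pi'}(S)\le\sum_{G\text{ root}}\Phi_G(0)+2\varepsilon\pi'(D)\le OPT_{\pi'}+7\varepsilon\pi'(D)\le(1+105\varepsilon)OPT_\pi .$$
Apply Lemma 2 to $S$, and rescale $\varepsilon$. There are $O(n^2)$ routing problems, so the running time follows from Lemma 4 and the bound on the number of classes. □

We can now state the algorithm for submodular penalties.

**Algorithm 3**

**Step 1.** For $\tau=(1+\varepsilon)^i/4$, $i=0,1,\dots$, run the procedure of Lemma 7 below, until it returns a fractional solution $\mu$.

**Step 2.** Number the clients in nondecreasing order of their rejection probabilities under $\mu$.

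**Step 3.** For each $t=0,\dots,n$, reject the clients $t+1,\dots,n$, and serve the others by Theorem 1 with infinite penalties. Output the cheapest of these solutions.

## 4 Analysis

Lemmas 7–9 bound the ratio of Algorithm 3. We then prove the matching lower bound.

**Lemma 7** *Fix $\varepsilon$ and $\delta$. Given an instance of doubling dimension at most $\delta$ and a rational $\tau>0$, one can in polynomial time either conclude that $\tau\le(1+\varepsilon)OPT$ or find a fractional solution $\mu$ with $\operatorname{val}(\mu)<\tau$.*

*Proof* Apply the ellipsoid method (Grötschel et al. 1988) to the following system in the variables $\pi\ge0$:
$$\pi(A)\le h(A)\quad(A\subseteq D),\qquad c(S,R)+\pi(R)\ge\tau\quad(c(S,R)<\infty).$$
The first family is separated by submodular minimization. If $\pi$ satisfies it, then $OPT_\pi\le OPT$. In that case run the algorithm of Theorem 1 with penalties $\pi$. A solution of cost below $\tau$ gives a violated constraint. Otherwise $\tau\le(1+\varepsilon)OPT$, and we stop.

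If we never stop in this way, the method produces an infeasible subsystem of polynomial size. By Farkas' lemma, we can compute multipliers $\zeta_A,\mu_{S,R}\ge0$ on its constraints with
$$\sum_{(S,R):\,j\in R}\mu_{S,R}\le\sum_{A\ni j}\zeta_A\quad(j\in D),\qquad\sum_A\zeta_Ah(A)<\sum_{(S,R)}\mu_{S,R}\,(\tau-c(S,R)).$$
The strict inequality shows that $\mu\ne0$, so we may scale the multipliers to make $\mu$ a distribution. By (2),
$$\sum_j\lambda_jz_j\le\sum_A\zeta_A\lambda(A)\le\sum_A\zeta_Ah(A).$$
Hence $\operatorname{val}(\mu)<\tau$. □

**Lemma 8** *Let $y_0=1/\sqrt3$. Put $\kappa(y)=1$ for $y\le1/3$ and $\kappa(y)=2$ for $y>1/3$. If $x\le1$ and $0\le v\le\min\{x,y_0\}$, then*
$$\int_v^{\min\{x,y_0\}}\big(x^{\kappa(y)}+2y^{\kappa(y)}\big)\,dy\le x-v .$$

*Proof* First let $x\le y_0$. If $x\le1/3$ or $v\ge1/3$, the integrand is at most 1 for $v<y\le x$. Otherwise, its excess over 1 on $[v,1/3]$ integrates to at most
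$$\int_0^{1/3}(x+2y-1)^+dy=\tfrac14\left(x-\tfrac13\right)^2.$$
On $(1/3,x]$ we have $1-x^2-2y^2\ge2(x^2-y^2)\ge\frac43(x-y)$. This deficit integrates to at least $\frac23(x-\frac13)^2$, which covers the excess.

For $x\ge y_0$, the derivative of the left side in $x$ is at most $\frac13+2(y_0-\frac13)<1$. The inequality therefore follows from the case $x=y_0$. □

**Lemma 9** *Every class $\mathcal K$ of networks satisfies $\rho(\mathcal K)\le\sqrt3$.*

*Proof* Fix $h$ and $\mu$. Let $\bar F=\mathbb E_\mu f(S)$ and $u_j=1-z_j$. For $(S,R)$ drawn from $\mu$, let $L_j=\ell_S(j)$ if $j\notin R$, and $L_j=\infty$ otherwise. Define the quantiles
$$q_j(\theta)=\min\{x:\Pr[L_j\le x]\ge\theta\}.$$
They are finite for $0<\theta\le u_j$, and
$$\mathbb E_\mu\,c(S,R)=\bar F+\sum_j\int_0^{u_j}q_j(\theta)\,d\theta. \tag{6}$$

Let $\theta_0=1-1/\sqrt3$, and fix $\theta\in[\theta_0,1]$. The set $J_\theta=\{j:u_j\ge\theta\}$ is a prefix of the numbering. We construct a random solution that serves it.

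Scan $J_\theta$ in nondecreasing order of $q_j(\theta)$. Call $j$ a *leader* if the ball $B_j=B(j,q_j(\theta))$ is disjoint from the balls of all earlier leaders. For a leader $j$, let $p_j$ be a path of least opening cost with $c(j,p_j)\le q_j(\theta)$. With probability at least $\theta$, the set $S\cap B_j$ contains a path satisfying this length bound. Hence $\theta f(p_j)\le\mathbb E_\mu f(S\cap B_j)$. The balls of the leaders are disjoint, so their paths cost at most $\bar F/\theta$ in total.

Draw $\kappa=\kappa(1-\theta)$ independent solutions from $\mu$, and open all their facilities. Also open $p_j$ for each leader $j$ that has $L_j>q_j(\theta)$ in every draw. The expected opening cost is at most $(\kappa+(1-\theta)^\kappa/\theta)\bar F$. The coefficient equals $1/\theta$ for $\theta\ge2/3$ and $1/\theta+\theta$ otherwise. Its integral over $[\theta_0,1]$ is
$$\ln\frac1{\theta_0}+\frac12\Big(\frac49-\theta_0^2\Big)<0.862+0.133<1. \tag{7}$$

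Every $j\in J_\theta$ has a leader $j'$ with $q_{j'}(\theta)\le q_j(\theta)$ and $d(j,j')\le2q_j(\theta)$. So $j$ always pays at most $3q_j(\theta)$. It also pays at most the least value of $L_j$ among the draws. That value is distributed as $q_j(\xi)$, where $\xi$ is the minimum of $\kappa$ independent uniform variables on $(0,1)$. The expected payment of $j$ is therefore at most
$$E_j(\theta)=\int_0^\theta\kappa(1-\xi)^{\kappa-1}q_j(\xi)\,d\xi+3(1-\theta)^\kappa q_j(\theta).$$
We claim that, when $u_j\ge\theta_0$,
$$\int_{\theta_0}^{u_j}E_j(\theta)\,d\theta\le\int_0^{u_j}q_j(\theta)\,d\theta. \tag{8}$$
Both sides are linear in $q_j$. On $(0,u_j]$, the function $q_j$ is a nonnegative combination of the functions $\mathbf 1[\theta>a]$ with $0\le a<u_j$. For such a function, $E_j(\theta)$ is zero when $\theta\le a$, and equals $(1-a)^\kappa+2(1-\theta)^\kappa$ otherwise. Then (8) is Lemma 8 with $x=1-a$, $y=1-\theta$ and $v=1-u_j$.

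By (6)–(8), $\int_{\theta_0}^1\operatorname{opt}_{|J_\theta|}\,d\theta\le\mathbb E_\mu\,c(S,R)$. Since $D\setminus J_\theta=\{j:z_j>1-\theta\}$, equation (1) now gives
$$\int_{\theta_0}^1\big(\operatorname{opt}_{|J_\theta|}+H_{|J_\theta|}\big)\,d\theta\le\operatorname{val}(\mu).$$
The interval has length $1/\sqrt3$, so (3) holds with $\rho=\sqrt3$. □

**Theorem 2** *Fix $\varepsilon$ and $\delta$, and let $\mathcal K$ be a class of networks of doubling dimension at most $\delta$, with any numbers of levels. For the $k$-FLPSP on $\mathcal K$, Algorithm 3 is deterministic, runs in polynomial time, and has ratio at most*
$$(1+\varepsilon)^3\rho(\mathcal K)\le(1+\varepsilon)^3\sqrt3 .$$

*Proof* Step 1 ends no later than the first value $\tau>(1+\varepsilon)OPT$. Since $OPT\le h(D)$, the number of iterations is polynomial, and
$$\operatorname{val}(\mu)\le\max\{1/4,(1+\varepsilon)^2OPT\}.$$
By Theorem 1 and (3), the output costs at most $(1+\varepsilon)\rho(\mathcal K)\operatorname{val}(\mu)$. This proves the claim if $OPT\ge1$. If $OPT=0$, the output has an integer cost of at most $(1+\varepsilon)\sqrt3/4<1$, so it is optimal. □

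For the lower bound, call $\mathcal K$ *replicable* if the following holds. For every network in $\mathcal K$ and all $N$ and $L$, the class contains a network consisting of $N$ copies of it at mutual distance at least $L$. Level $l$ of the new network is the union of the copies of level $l$.

The following classes are replicable, with $k$ either fixed or unrestricted.

(a) All networks in $\mathbb R^q$, for a fixed $q\ge1$. Here it suffices to translate the copies.

(b) All networks of doubling dimension at most $\delta$, for a fixed $\delta\ge1$. Take $L$ larger than the diameter, and put points of copies $\nu'<\nu$ at distance $4^\nu L$. Suppose that a ball meets several copies, the last of which is $\nu$. Its radius is at least $4^\nu L$. Copy $\nu$ and the union of the earlier copies each have diameter at most $4^{\nu-1}L$, so two balls of half the radius cover it.

**Lemma 10** *Each class in (a) and (b) satisfies $\rho(\mathcal K)\ge4/3$.*

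*Proof* Take two locations at distance 1 and a positive integer $M$. At each location put $M$ ordinary clients, a level-1 facility of cost $M$, and a free facility on every other level. Add one special client $j_0$ at the first location, and let
$$h(A)=M\cdot\mathbf 1[A\ne\emptyset]+M\cdot\mathbf 1[j_0\in A].$$
Let $\mu$ choose a location uniformly, open its facilities, and serve its ordinary clients together with $j_0$. Then $\operatorname{val}(\mu)=M+\frac12+\frac M2$, and $j_0$ is first in the numbering.

We have $H_0=2M$. For $0<t<n$, we have $\operatorname{opt}_t\ge M$ and $H_t=M$. Finally, $\operatorname{opt}_n\ge2M$: either both level-1 facilities are open, or one is open and $M$ clients travel a distance of at least 1. Hence $\rho(\mathcal K)\ge4M/(3M+1)$ for every $M$. □

**Theorem 3** *Let $\mathcal K$ be replicable, and let $1\le\rho'<\rho(\mathcal K)$. Any randomized algorithm for the $k$-FLPSP on $\mathcal K$ with expected cost at most $\rho'\,OPT$ makes, in the worst case, a number of value queries that is exponential in the number of clients. This holds for infinitely many sizes, regardless of running time.*

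*Consequently, for each class in (a) and (b), the infimum of the ratios achievable in polynomial time is exactly $\rho(\mathcal K)$. It lies in $[4/3,\sqrt3]$, and Algorithm 3 approaches it as $\varepsilon\to0$.*

*Proof* Choose a network in $\mathcal K$ with $n$ clients, a function $h$, a distribution $\mu$ and a numbering such that
$$V:=\min_t(\operatorname{opt}_t+H_t)>\rho'\operatorname{val}(\mu).$$
Fix a rational $\eta\in(0,1)$ so small that
$$(1-\eta)^2V>\rho'\big(\operatorname{val}(\mu)+2\eta h(D)\big). \tag{9}$$
Choose rationals $\bar z_j\in[z_j+\eta,z_j+2\eta]$. Let $N$ be a large integer for which $M=\eta N$ is an integer. Take $N$ copies of the network at mutual distance at least $NV$. Let $U_j$ be the set of all copies of the clients $1,\dots,j$, and let $U_0=\emptyset$.

In each copy, independently draw a solution from $\mu$. Let $P$ be the union of the rejected sets. Define two penalty functions:
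$$h_0(A)=N\sum_j\lambda_j\min\Big\{1,\frac{|A\cap U_j|}M\Big\},$$
$$h_P(A)=N\sum_j\lambda_j\min\Big\{1,\ \frac{|(A\cap U_j)\setminus P|}M+\min\Big\{\bar z_j,\frac{|A\cap U_j\cap P|}M\Big\}\Big\}.$$
Sums and truncations preserve monotone submodularity, so both are valid penalty functions. We prove three facts about them.

*First, the optimum under $h_P$ is small on average.* The union of the drawn solutions rejects $P$, and $h_P(P)\le N\sum_j\lambda_j\bar z_j$. Since $\sum_j\lambda_j=h(D)$,
$$\mathbb E\,OPT(h_P)\le N\big(\operatorname{val}(\mu)+2\eta h(D)\big). \tag{10}$$

*Second, every solution $(S,R)$ costs at least $(1-\eta)NV$ under $h_0$.* This is clear if the path of a served client leaves its copy. Otherwise, let $t$ be the largest index with $|R\cap U_t|<M$. Then $h_0(R)\ge N\sum_{j>t}\lambda_j=NH_t$. In more than $N-M$ copies, all the clients $1,\dots,t$ are served, and each such copy has service cost at least $\operatorname{opt}_t$. The total is at least $(1-\eta)N(\operatorname{opt}_t+H_t)\ge(1-\eta)NV$.

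*Third, a fixed query rarely distinguishes the two functions.* Fix a set $A$ and an index $j$. Choose $A'\subseteq A\cap U_j$ of size $\min\{M,|A\cap U_j|\}$. The variable $|A'\cap P|$ is a sum of $N$ independent variables with values in $[0,n]$, one for each copy. Its mean is at most $z_jM$, because $z_1\le\dots\le z_j$. Hoeffding's inequality gives
$$\Pr\big[|A'\cap P|>\bar z_jM\big]\le e^{-2\eta^4N/n^2}.$$
Outside this event, the $j$th summand of $h_P(A')$ equals $\lambda_j|A'|/M$, which is the $j$th summand of $h_0(A)$. The $j$th summand of $h_P$ is monotone and never exceeds that of $h_0$. So the two summands agree at $A$. A union bound over $j$ yields
$$\Pr[h_P(A)\ne h_0(A)]\le n\,e^{-2\eta^4N/n^2}. \tag{11}$$

Now suppose that an algorithm makes at most $Q$ queries on this network, where
$$(Q+1)\,n\,e^{-2\eta^4N/n^2}\le\eta.$$
Fix its random choices and run it on $h_0$. Apply (11) to its queries and to the set that it rejects. With probability at least $1-\eta$ over $P$, the run on $h_P$ is identical and its output has the same cost. By the second fact, the expected cost of the algorithm on $h_P$ is at least $(1-\eta)^2NV$. By (9) and (10), this exceeds $\rho'\,\mathbb E\,OPT(h_P)$, so the algorithm does not have ratio $\rho'$.

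An algorithm with ratio $\rho'$ therefore needs $Q=2^{\Omega(N)}$ queries. The instance has $Nn$ clients, and $n$ and $\eta$ are constants, so the first statement follows. The second follows from the first, Theorem 2 and Lemma 10. □

## 5 Conclusion

In metrics of bounded doubling dimension, the $k$-level problem with linear penalties has an approximation scheme, however many levels there are. With monotone submodular penalties given by a value oracle, no such scheme exists. In each fixed Euclidean or doubling dimension, Algorithm 3 comes arbitrarily close to the best possible ratio.

We have characterized this ratio by (3), but have located it only in $[4/3,\sqrt3]$. We do not know whether it depends on $k$ or on the dimension, or whether it always equals $4/3$. Our results do not improve the known polynomial-time ratios in general metrics.

The dimension enters Theorem 2 only through Theorem 1. An approximation scheme for linear penalties on another replicable class, such as multilevel instances in planar graphs, would therefore also give an algorithm for submodular penalties on that class that is optimal up to $\varepsilon$.
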